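# Lattices of Matrices and the Calogero–Sutherland Model

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Brézin and Zee asked whether their lattices of Gaussian $N\times N$ matrices could correspond to the Calogero–Sutherland model at general coupling. We answer this for the equal-time bulk statistics of homogeneous lattices, in two settings. For a fixed number $C$ of sites, with on-site variances bounded below, the answer is no, however the couplings depend on $N$. Every limit either splits into independent parts or has level repulsion exponent exactly 2. The answer becomes yes if $C$ grows with $N$, with $\log N=o(C^{1/100})$, and the entries between sites are given a mean $\pm i\kappa/N$, where $\kappa>0$ may be arbitrarily small. We exhibit a lattice with one parameter $b$ whose eigenvalues near each bulk energy $E$ converge to the $\mathrm{Sine}_\beta$ process with $\beta=2b/(4-E^2)$, independently of $\kappa$. Every $\beta>0$ occurs.

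&nbsp;

We consider a Hamiltonian on $C$ sites with $N$ states per site,
$$H=W+\kappa\,J\otimes ee^\dagger .\tag{1}$$
The Hermitian matrix $W$ consists of $N\times N$ blocks $W_{\alpha\gamma}$. Its entries are centered Gaussians, independent up to symmetry and complex off the main diagonal, with
$$\mathbb E|W_{\alpha\gamma,ij}|^2=\sigma_{\alpha\gamma}/N,\qquad \sigma_{\alpha\gamma}=\sigma_{\gamma\alpha},\qquad \sum_\gamma\sigma_{\alpha\gamma}=1 .\tag{2}$$
The second term of (1) is a source, with $e=N^{-1/2}(1,\dots,1)^T$ and $J_{\alpha\gamma}=i\,\mathrm{sgn}(\gamma-\alpha)$. It gives mean $i\kappa/N$ to every entry of the blocks above the diagonal.

At $\kappa=0$ this is the homogeneous lattice of matrices of Brézin and Zee [1], a version of Wegner's orbital model [2]. The source has rank at most $C$, so it does not affect the large $N$ density of states $\rho(E)=\sqrt{4-E^2}/2\pi$. We fix $|E|<2$ throughout.

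In the ground state of the Calogero–Sutherland model at coupling $\beta/2$, the particles have density proportional to $\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^\beta$ [3]. The thermodynamic limit of this circular ensemble is the $\mathrm{Sine}_\beta$ process [4,5,6], which we normalize to unit density. The classical matrix ensembles give $\beta=1,2,4$. Prompted by Ha's solution at rational coupling [7], Brézin and Zee closed their paper by asking whether their lattices might supply the other values. We take up this question for the equal-time statistics.

Consider first the regime of [1], in which $C$ is fixed and there is no source. We let $\sigma$ depend on $N$ in any way, so that the crossover between decoupled and mixed sectors is included.

**Theorem 1.** *Let $\kappa=0$, let $C$ be fixed, and assume $\sigma_{\alpha\alpha}\ge c_0>0$. Take a sequence $N\to\infty$ along which $N\sigma_{\alpha\gamma}\to g_{\alpha\gamma}\in[0,\infty]$ and the eigenvalues of $N(H-E)$ converge to a point process $\Xi$. Join $\alpha$ and $\gamma$ by an edge if $g_{\alpha\gamma}>0$.*

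*(a) Suppose this graph is connected. Let $p_R(s)$ be the probability that $\Xi$ has two points in $(-R,R)$ at distance less than $s$. For $R$ large, every $\epsilon>0$ and all small $s$,*
$$c\,s^3\le p_R(s)\le s^{3-\epsilon}.$$

*(b) Otherwise $\Xi$ is a union of independent processes, one for each component, and none of them is almost surely empty.*

*In neither case is $\Xi$ a dilation of $\mathrm{Sine}_\beta$ with $\beta\neq2$.*

Now let $C=2n$ grow. Pair each site $k\le n$ with its mirror image $\bar k=C+1-k$, and call the pair a rung. For a parameter $b>0$ put
$$\sigma_{k\bar k}=\frac1{2+bNk},\qquad \sigma_{kk}=\sigma_{\bar k\bar k}=1-\sigma_{k\bar k},\tag{3}$$
with all other variances zero. Our main result is the following.

**Theorem 2.** *Fix $b>0$ and $\kappa>0$. Let $N,C\to\infty$ with $\log N=o(C^{1/100})$. Then the eigenvalues of $NC\rho(E)(H-E)$, for the lattice (3), converge in distribution to $\mathrm{Sine}_\beta$ with*
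$$\beta=\frac{2b}{4-E^2}.\tag{4}$$

Thus $C$ may be any positive power of $N$. The Calogero–Sutherland coupling is set by the variance profile, and it varies continuously across the spectrum of a single matrix. The source is the same for every $\beta$, and its strength drops out of (4). It acts like a symmetry-breaking field, which can be removed after the limit but not before. Indeed, at $\kappa=0$ the matrix is a direct sum of $n$ independent rungs, and (5) below shows that every local limit is Poisson.

The mechanism is as follows. The source creates a one-way channel that visits the sites $1,2,\dots,C$ in order, and each GUE block delays the wave without reflecting it. The rungs fold the channel into two opposite lanes. The $k$-th rung scatters from one lane to the other with mean probability close to $2/\beta k$.

This rate of decay is familiar from the tridiagonal and CMV models of $\beta$-ensembles [8]. Killip and Stoiciu [4] showed that it produces $\mathrm{Sine}_\beta$ for general CMV matrices. Kritchevski, Valkó and Virág [9], and Kotani and Nakano [10], did so for Schrödinger operators with decaying potentials, where $\beta$ also depends on the energy. Our last step follows their method. In those models the randomness is a vanishing perturbation of a deterministic operator. In (1) every site carries a full GUE matrix, and the deterministic part has relative rank at most $1/N$. The coupling $J$ is borrowed from cascaded quantum systems and the Russian doll model [11].

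For source-free lattices, strong enough coupling is known to give $\mathrm{Sine}_2$ [12], and the two sides of the crossover were established for a related block model in [13]. Inside the crossover there are formulas for two-point functions [14,15]. The general bound of [16] gives $p_R(s)=O(s)$, and Theorem 1 replaces this by the sharp exponent.

Below, $K$ and $c$ denote positive constants independent of $N$. We use two results repeatedly.

The first is due to Peled, Schenker, Shamis and Sodin [16, Theorems 2 and 3]. Suppose a matrix of size $M$ is a deterministic Hermitian matrix plus independent standard GUE blocks covering the diagonal. Then its number $\mathcal N$ of eigenvalues in an interval $I$ satisfies
$$\mathbb E\,\mathcal N(\mathcal N-1)\cdots(\mathcal N-l+1)\le (KM|I|)^l,\qquad l\ge1 .\tag{5}$$
By conditioning, (5) applies to all our lattices, also after any deterministic Hermitian matrix is added.

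The second is the description of $\mathrm{Sine}_\beta$ by Valkó and Virág [5]. Let $B$ be a complex Brownian motion with standard real and imaginary parts, and solve
$$d\vartheta_x=2\pi x\,\tfrac\beta4e^{-\beta t/4}dt+\mathrm{Im}\big[(e^{i\vartheta_x}-1)\,dB\big],\qquad\vartheta_x(0)=0,\tag{6}$$
with the same $B$ for all $x$. Then $\vartheta_x(t)/2\pi$ converges almost surely to an integer as $t\to\infty$. These integers have the joint law of the signed numbers of points of $\mathrm{Sine}_\beta$ between $0$ and $x$.

&nbsp;

We begin the proof of Theorem 2 with a single site coupled to the channel, in the notation of resonance scattering [17]. Let $A$ be a GUE matrix with entries of variance $v/N$, where $v\to1$. Put $f=\sqrt{2\kappa N}\,e$ and
$$R=\big(N(A-E)-\tfrac i2ff^\dagger\big)^{-1},\qquad \mathsf s=1+if^\dagger Rf,\qquad \tau=\|Rf\|^2,\qquad\Lambda=2\,\mathrm{tr}|R| .$$
The resolvent identity gives
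$$2\,\mathrm{Im}R=(Rf)(Rf)^\dagger=(R^\dagger f)(R^\dagger f)^\dagger,\tag{7}$$
so that $\tau\le2\|R\|\le\Lambda$. With $g(E)=e^\dagger(A-E)^{-1}e$ we have $\mathsf s=(1+i\kappa g)/(1-i\kappa g)$, and $N\tau$ is the energy derivative of $\arg\mathsf s$.

**Lemma 1.** *Let $p=21/20$. Then $\mathbb E\tau^p\le K$ and $\mathbb E\Lambda^p\le K(\log N)^p$. Moreover $\mathbb E\tau\to2\pi\rho(E)$, and $\limsup|\mathbb E\,\mathsf s^l|<1$ for every integer $l\ne0$.*

*Proof.* We use standard facts about the GUE [18]. Its eigenvalues are determinantal with a projection kernel. Their density is $O(N)$ everywhere and $N\rho+O(1)$ in the bulk. The rescaled kernel converges to the sine kernel together with its derivatives.

Let $\xi_1,\xi_2,\dots$ be the eigenvalues of $N(A-E)$ in order of increasing modulus. Then $\mathbb P(|\xi_2|\le u)\le Ku^4$. In the eigenbasis, $|f_j|^2=2\kappa a_j/\bar a$, where the $a_j$ are standard exponentials, independent of each other and of $\xi$, and $\bar a$ is their average.

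For $F\ge-1$ the determinantal structure gives $\mathbb E\prod(1+F(\xi_j))\le\exp\mathbb E\sum F(\xi_j)$. Take $1+F=\mathbb E_a\,e^{\pm a h/2}$, where $h$ is one of $1_{|\xi|\le1}$, $\xi^{-1}1_{|\xi|>1}$ and $\xi^{-2}1_{|\xi|>1}$. In each case $\mathbb E\sum F(\xi_j)$ is bounded, so $\sum a_jh(\xi_j)$ has bounded moments of all orders. It follows that
$$M=1+|\xi_2|^{-1}+\Big|\sum_{j\ge2}\frac{|f_j|^2}{\xi_j}\Big|+\Big(\sum_{j\ge2}\frac{|f_j|^2}{\xi_j^2}\Big)^{1/2}$$
has bounded moments of every order below 4.

Suppose that $\|R\|>x$ and $M\le x^{3/10}$, with $x$ large. Then there are a unit vector $\psi$ and a vector $w$ with $\|w\|<1/x$ such that
$$\xi_j\psi_j=\tfrac i2f_j\,(f^\dagger\psi)+w_j .$$
Pairing with $\psi$ and taking imaginary parts gives $|f^\dagger\psi|^2<2/x$. The equations with $j\ge2$ then show that $|\psi_1|\ge\frac12$. Inserting them into $\bar f_1\psi_1=f^\dagger\psi-\sum_{j\ge2}\bar f_j\psi_j$ gives $|f_1|\le KMx^{-1/2}$. The equation with $j=1$ now gives $|\xi_1|\le KM/x$.

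So $|f_1|\le Kx^{-1/5}$ and $|\xi_1|\le Kx^{-7/10}$. These events are independent, and their intersection has probability $O(x^{-11/10})$. The event $M>x^{3/10}$ obeys the same bound. Hence $\mathbb P(\|R\|>x)\le Kx^{-11/10}$, which bounds $\mathbb E\tau^p$. Singular values interlace under a rank-one perturbation, so $\mathrm{tr}|R|\le2\|R\|+\sum_{j\ge2}|\xi_j|^{-1}$. The last sum is $O(\log N)$ in $L^2$, which bounds $\mathbb E\Lambda^p$.

For the limits, let the energy run through any sequence $E_N\to E$. We have $\bar a\,g=\sum a_j/\xi_j$ and $\bar a\,g'/N=\sum a_j/\xi_j^2$. The terms with $|\xi_j|\le T$ converge in law to the corresponding sums over the sine process. The remainder of the second sum has mean $O(1/T)$. The remainder of the first has variance $O(1/T)$, and its mean tends to $\mathrm{p.v.}\!\int\rho(\lambda)(\lambda-E)^{-1}d\lambda$.

Thus $(g,g'/N)$ has a limiting law that depends only on $E$. The limit of $g$ has no atoms, since $a_1$ has a density. This proves the claim about $\mathsf s$. By uniform integrability $\mathbb E\tau$ converges, locally uniformly in $E$. The increase of $\arg\mathsf s$ across an interval differs by at most $2\pi$ from $2\pi$ times the number of eigenvalues of $A$ in it. So the limit of $\mathbb E\tau$ is $2\pi\rho$. ∎

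We turn to a single rung. Fix $\delta\in(0,1)$ and $x_*>0$, put $k_0=\lfloor\delta n\rfloor$, and restrict to the window
$$\lambda=E+\frac{x}{NC\rho(E)},\qquad|x|\le x_* .$$
For $k_0<k\le n$ let $W_k$ be the restriction of $W$ to the $k$-th rung. The off-diagonal block of $NW_k$ is $\epsilon_kZ$, where $Z$ has standard complex Gaussian entries and $\epsilon_k^2=N\sigma_{k\bar k}\sim1/bk$. With $F$ the $2N\times2$ matrix $f\oplus f$, define
$$\mathbf R=\big(N(W_k-\lambda)-\tfrac i2FF^\dagger\big)^{-1},\qquad S_k(x)=1+iF^\dagger\mathbf RF .$$
The $2\times2$ matrix $S_k$ is unitary, and $N\|\mathbf RF\|_{HS}^2$ is the energy derivative of $\arg\det S_k$. Let $r_k(x)$ be the $(1,2)$ entry of $S_k(x)$, and let $\Delta_k(x)$ be the change of $\arg\det S_k$ between $0$ and $x$. Unprimed and primed symbols will denote the quantities of Lemma 1 for the sites $k$ and $\bar k$. Set $q=n^{-1/100}$.

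**Lemma 2.** *There is an event $G_k$, depending only on $W_k$, with $\mathbb P(G_k^c)=o(1/n)$, on which $\mathbf R$ exists throughout the window and*
$$r_k(x)=\epsilon_k\big(\zeta+O(q\Gamma)\big),\qquad \Delta_k(x)=\frac{x}{C\rho}\Big(\tau+\tau'+O\big(q(\Lambda+\Lambda')\big)\Big),$$
$$S_k(x)=\mathrm{diag}(\mathsf s,\mathsf s')+O(q).$$
*Here $|\zeta|\le2\Gamma$ and $\mathbb E\Gamma^2=O(\log^2N)$. Given the diagonal blocks, $\zeta$ is a centered complex Gaussian of variance $\tau\tau'$. On $G_k$, both $\epsilon_k\Gamma$ and $\Delta_k$ are $O(q)$. All bounds are uniform in $k>k_0$.*

*Proof.* Put $D=(|R|+|R^\dagger|)^{1/2}$, so that $\mathrm{tr}D^2=\Lambda$. The polar decomposition gives $R=DYD$ with $\|Y\|\le1$. By (7), $Rf=Du$ and $R^\dagger f=D\tilde u$ with $\|u\|,\|\tilde u\|\le\sqrt2$. Write $\mathbf D,\mathbf Y,\mathbf u,\tilde{\mathbf u}$ for the direct sums over the two sites, and let
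$$T=\mathbf D\begin{pmatrix}-x/C\rho&\epsilon_kZ\\ \epsilon_kZ^\dagger&-x/C\rho\end{pmatrix}\mathbf D .$$
When $\|T\|<1$, the resolvent identity gives
$$\mathbf RF=\mathbf D(1+\mathbf YT)^{-1}\mathbf u,\qquad S_k=\mathrm{diag}(\mathsf s,\mathsf s')-i\,\tilde{\mathbf u}^\dagger T(1+\mathbf YT)^{-1}\mathbf u .\tag{8}$$

Let $\Gamma=\|DZD'\|_{HS}$. Given the diagonal blocks, $\Gamma^2$ has mean $\Lambda\Lambda'$ and $p$-th moment at most $K(\Lambda\Lambda')^p$. Let $G_k$ be the event that $\Lambda$, $\Lambda'$ and $\Gamma^2$ are all at most $n^{49/50}$. By Lemma 1,
$$\mathbb P(G_k^c)\le K(\log N)^{2p}\,n^{-49p/50}=o(1/n).$$
On $G_k$ we have $\|T\|=O(q)$, and we may expand (8) in powers of $T$. Every contribution to $r_k$ contains an off-diagonal block of $T$, whose norm is at most $\epsilon_k\Gamma$. The first contribution is $\epsilon_k\zeta$ with $\zeta=-i(R^\dagger f)^\dagger ZR'f$. The remaining claims follow directly from (8). ∎

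One exact symmetry will be needed. Replacing $Z$ by $e^{i\theta}Z$ preserves the law of the rung. It multiplies $\zeta$ and the whole function $r_k$ by $e^{i\theta}$, and leaves $\Delta_k$, $\Gamma$ and $G_k$ unchanged. We now work on the intersection of the events $G_k$, $k>k_0$, whose probability tends to one.

The rungs can be composed exactly. Let $H^{(k)}$ be the restriction of $H$ to the inner sites $k+1,\dots,C-k$, and let $\mathbf e$ be the vector equal to $e$ on each of them. Put
$$g_k=\mathbf e^\dagger(H^{(k)}-\lambda)^{-1}\mathbf e,\qquad z_k=\frac{1+i\kappa g_k}{1-i\kappa g_k},\qquad z_n=1 .$$
Consider the equation $(H^{(k)}-\lambda-i\kappa\mathbf e\mathbf e^\dagger)\psi=i\kappa u_k\mathbf e$ for a given number $u_k$. The matrix $J_{\alpha\gamma}-i$ is lower triangular, so the equation reads
$$\big((W-\lambda)\psi\big)_\alpha-i\kappa ee^\dagger\psi_\alpha=i\kappa u_{\alpha-1}e,\qquad u_\alpha=u_{\alpha-1}+2e^\dagger\psi_\alpha .$$
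Thus $u_\alpha$ is the amplitude in the channel after site $\alpha$, and $u_{C-k}=z_ku_k$. On the $j$-th rung these equations give $(u_j,u_{\bar j})^T=S_j\,(u_{j-1},u_{\bar j-1})^T$.

Apply this to $H^{(k-1)}$, where $u_{\bar k-1}=z_ku_k$ and $u_{\bar k}=z_{k-1}u_{k-1}$. Unitarity gives $(S_k)_{21}=-\bar r_k\det S_k$, and we obtain the Szegő recursion
$$z_{k-1}=\det S_k\;\frac{z_k-\bar r_k}{1-r_kz_k}.\tag{9}$$

No eigenvalue is missed in this description. An eigenvector of $H^{(k_0)}$ orthogonal to $\mathbf e$ would have $u_{k_0}=u_{C-k_0}=0$. Since $|r_k|<1$, we have $(S_k)_{22}\ne0$, and the eigenvector would vanish rung by rung. So the eigenvalues of $H^{(k_0)}$ in the window are simple and are exactly the poles of $g_{k_0}$.

Let $\Theta_k(x)$ be a continuous argument of $z_k$, and let $\vartheta_k(x)=\Theta_k(x)-\Theta_k(0)$. The phase $\Theta_k(0)$ depends only on the rungs beyond $k$, so the symmetry above lets us absorb it into $r_k$. In law, (9) becomes the Markov chain
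$$\vartheta_{k-1}(x)=\vartheta_k(x)+\Delta_k(x)-2\,\mathrm{Im}\log\frac{1-r_k(x)e^{i\vartheta_k(x)}}{1-r_k(0)},\qquad\vartheta_n=0 .$$
We set the increment to zero outside $G_k$, which changes the chain with probability $o(1)$. Every increment is then $O(q)$.

By Lemmas 1 and 2, and because $q\log N\to0$, the term $\Delta_k(x)$ has mean $2\pi x/n+o(1/n)$ and second moment $o(1/n)$. The logarithmic term has conditional mean exactly zero, by the symmetry. It equals
$$2\epsilon_k\,\mathrm{Im}\big[\zeta(e^{i\vartheta_k(x)}-1)\big]+O(q\epsilon_k\Gamma),$$
and the error has second moment $o(1/n)$. Since $\mathbb E|\zeta|^{2p}$ is bounded,
$$\epsilon_k^2\,\mathbb E\big[|\zeta|^2;G_k\big]\sim\frac{(2\pi\rho)^2}{bk}=\frac2{\beta k}.$$
This is where (4) comes from.

The convergence theorem for Markov chains [19, Theorem 11.2.3] now applies, jointly for finitely many $x$. In the time $u=1-k/n\in[0,1-\delta]$ the limit is
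$$d\vartheta=2\pi x\,du+\sqrt{\frac{4}{\beta(1-u)}}\;\mathrm{Im}\big[(e^{i\vartheta}-1)\,dB\big].$$
The substitution $1-u=e^{-\beta t/4}$ turns this into (6). Hence $\vartheta_{k_0}(x)$ converges in law to the solution of (6) at time $\frac4\beta\log\frac1\delta$.

We also note that $z_{k_0}$, at $x=0$, is asymptotically uniform on the circle. Indeed (9) gives $z_{k-1}=\mathsf s\mathsf s'z_k+O(q)$, and the three factors are independent. By Lemma 1, $|\mathbb Ez_{k-1}^l|\le(1-c_l)|\mathbb Ez_k^l|+o(1)$ for each $l\neq0$.

It remains to restore the first $k_0$ rungs. Let $H^{\rm out}$ be the restriction of $H$ to them. It is coupled to $H^{(k_0)}$ by the rank-one block $i\kappa\,\mathbf e'\mathbf e^\dagger$, where $\mathbf e'$ equals $e$ on the sites $k\le k_0$ and $-e$ on their mirror images. With $g^{\rm out}=\mathbf e'^\dagger(H^{\rm out}-\lambda)^{-1}\mathbf e'$,
$$\det(H-\lambda)=\det(H^{\rm out}-\lambda)\,\det(H^{(k_0)}-\lambda)\,\big(1-\kappa^2g^{\rm out}g_{k_0}\big).$$
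By (5), $H^{\rm out}$ has no eigenvalue in the window, except with probability $O(\delta)$. Put $\Theta^{\rm out}=2\arctan\kappa g^{\rm out}$. The eigenvalues of $H$ in the window are then simple, and they are the points where the increasing function $\Theta_{k_0}+\Theta^{\rm out}$ lies in $\pi+2\pi\mathbb Z$.

If $\Theta^{\rm out}=\theta$ at $\lambda$, then $\lambda$ is an eigenvalue of $H^{\rm out}-\kappa\cot(\theta/2)\,\mathbf e'\mathbf e'^\dagger$. Integrating (5) over $\theta$, we find that the mean increase of $\Theta^{\rm out}$ across the window is $O(\delta)$. Also, $\Theta^{\rm out}$ is independent of the asymptotically uniform phase $\Theta_{k_0}(0)$.

Fix $\eta>0$. Apart from an event of probability $O(\eta+\delta/\eta)+o(1)$, the following therefore holds: if $\vartheta_{k_0}(x)$ is within $\eta$ of $2\pi l$, then $H$ has exactly $l$ eigenvalues between $0$ and $x$, counted with sign. Let $n\to\infty$, then $\delta\to0$, then $\eta\to0$. By (6), the counting function converges to that of $\mathrm{Sine}_\beta$ in finite-dimensional distributions. **This proves Theorem 2.** ∎

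&nbsp;

We now prove Theorem 1. The main task is to show that an eigenvector cannot avoid any site of a connected lattice. The random matrix on one site then forces the usual repulsion.

From here on $\kappa=0$ and $C$ is fixed. We allow blocks of size $N$ or $N-1$, and row sums $1+O(1/N)$ in (2). The lemmas then apply also after one state is deleted or a coupling is changed by $O(1/N)$. All estimates are uniform when $E$ is shifted by $O(1/N)$.

Put $\mathcal H=N(H-E)$, let $P_\alpha$ project on site $\alpha$, and write $\psi_\alpha=P_\alpha\psi$. Define
$$m_\alpha(\zeta)=\mathrm{tr}\,P_\alpha(\mathcal H-\zeta)^{-1},\qquad m=\tfrac12\big(-E+i\sqrt{4-E^2}\big).$$
An event depending on a small parameter $\theta$ is called *rare* if the upper limit of its probability as $N\to\infty$ is $O(\theta^d)$ for every $d$.

We first need a local law with no loss in $N$. The proof uses Gaussian integration by parts, as in [20].

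**Lemma 3.** *For each small $\epsilon>0$ there is $\eta_0>0$ with the following property. For every $U$, all large $N$, $|u|\le U$ and $1\le L\le\eta_0N$, the traces of $\mathcal H-uP_\alpha$ satisfy*
$$\mathbb P\big(\max_\gamma|m_\gamma(iL)-m|>\epsilon\big)\le K_dL^{-d}\quad\text{for all }d,$$
*with $K_d$ independent of $U$.*

*Proof.* Let $\mathbf m=(m_\gamma(iL))_\gamma$, let $N_\gamma$ be the block sizes, and put
$$\mathcal P_\gamma(\mathbf m)=\frac{N_\gamma}N+\Big(E+\frac{iL+u\delta_{\gamma\alpha}}N\Big)m_\gamma+m_\gamma(\sigma\mathbf m)_\gamma .$$
For smooth compactly supported $\phi$, integration by parts gives
$$|\mathbb E\,\mathcal P_\gamma\,\phi(\mathbf m)|\le KL^{-2}\,\mathbb E\Big[|\nabla\phi(\mathbf m)|\sum_\nu\mathrm{Im}\,m_\nu\Big].\tag{10}$$
Here the term with three resolvents $G$ has been bounded by $\|G\|\,\|G\|_{HS}^2$.

At $\mathbf m=m\mathbf 1$ the map $\mathcal P$ vanishes and has Jacobian $-m^{-1}(1-m^2\sigma)$, both up to $O(\eta_0)+o(1)$. This Jacobian is uniformly invertible, because $|m|=1$, $m^2\ne1$, and the spectrum of $\sigma$ lies within $o(1)$ of $[2c_0-1,1]$. So for small $\eta_0$ we have $|\mathcal P|\ge c\epsilon$ on the shell $\epsilon/4\le|\mathbf m-m\mathbf 1|\le2\epsilon$.

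Let $\chi$ be a cutoff supported in this shell. Take $\phi=\chi\overline{\mathcal P}_\gamma/|\mathcal P|^2$ in (10) and sum over $\gamma$. This gives $\mathbb E\chi\le K_\chi L^{-2}\,\mathbb P(\mathbf m\in\mathrm{supp}\,\chi)$. Iterating with $d$ nested cutoffs, we find that the thinner shell $\epsilon/2\le|\mathbf m-m\mathbf 1|\le\epsilon$ has probability at most $K_dL^{-2d}$.

At $L=\eta_0N$, the global law [2,20] and Gaussian concentration put $\mathbf m$ within $\epsilon/2$ of $m\mathbf 1$, except with probability $e^{-cN^2}$. We also have $|\partial_Lm_\gamma|\le|m_\gamma|/L$. So $\mathbf m$ cannot jump over the thinner shell as $L$ decreases along a geometric grid of ratio $1+c\epsilon$. A union bound over the grid finishes the proof. ∎

Since $|m_\gamma(i)|\le\min(N,L|m_\gamma(iL)|)$, the variables $m_\gamma(i)$ have bounded moments of all orders. The same is true of $\|\mathcal G\|_{HS}^2=\sum_\gamma\mathrm{Im}\,m_\gamma(i)$, where $\mathcal G=(\mathcal H-i)^{-1}$.

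This lets us switch on one coupling perturbatively. Let $\mathcal H_t=\mathcal H_0+V_t$ with $V_t=Z_t+Z_t^\dagger$, where $Z_t$ is an $(\alpha,\gamma)$ block of independent complex Brownian motions of variance $t\le1$. This raises $N\sigma_{\alpha\gamma}$ by $t$. Itô's formula reads
$$d\mathcal G=-\mathcal G\,dV\,\mathcal G+\mathcal G\big(m_\gamma(i)P_\alpha+m_\alpha(i)P_\gamma\big)\mathcal G\,dt .$$
The Burkholder inequality then gives, in every $L^p$ and uniformly in $N$,
$$\|\mathcal G_t-\mathcal G_0\|_{HS}=O(\sqrt t),\qquad\|\mathcal G_t-\mathcal G_0+\mathcal G_0V_t\mathcal G_0\|_{HS}=O(t).\tag{11}$$

**Lemma 4.** *Outside a rare event, $\mathcal H$ has an eigenvalue in $[0,1/\theta]$, and the following holds for every site $\alpha$ and every non-eigenvalue $x$ with $|x|\le\theta^{-1/2}$. The matrix $P_\alpha(\mathcal H-x)^{-1}P_\alpha$ has at least $c/\theta$ eigenvalues $\ge\theta$, and at least $c/\theta$ eigenvalues $\le-\theta$.*

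*Proof.* Put $L=\theta^{-1/2}$ and $U=1/\theta$. Let $\nu(x)$ be the number of eigenvalues of $\mathcal H-uP_\alpha$ that cross $x$ as $u$ runs from $0$ to $U$. By the Birman–Schwinger principle, $\nu(x)$ is the number of eigenvalues $\ge\theta$ in the statement. It is at most the number of eigenvalues of $\mathcal H$ in $[x,x+U]$.

Each eigenvalue moves down with speed $\|\psi_\alpha\|^2$, so
$$\int\frac{L\,\nu(y)}{y^2+L^2}\,dy=\int_0^U\mathrm{Im\,tr}\,P_\alpha(\mathcal H-uP_\alpha-iL)^{-1}du .$$
By Lemma 3 and Markov's inequality, the right side is at least $cU$ outside a rare event.

By (5), outside a rare event, both $\mathcal H$ and $\mathcal H-UP_\alpha$ have at most $K\ell$ eigenvalues in $[-\ell,\ell]$ for every $\ell\ge L$. Hence the region $|y|>U$ contributes $O(L)$ to the left side. For $|y|\le U$ and $|x|\le L$ we have $\nu(y)\le\nu(x)+K(|y|+L)$. Therefore $\pi\nu(x)\ge cU-KL\log L$.

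This proves the claim for positive eigenvalues, and at $x=0$ it gives an eigenvalue in $[0,U]$. For negative eigenvalues, reverse the sign of $u$. ∎

**Lemma 5.** *Suppose the graph is connected, and fix $\epsilon\in(0,1)$. The event that some unit eigenvector with eigenvalue in $[-s,s]$ has $\|\psi_1\|\le s^\epsilon$ is rare in the parameter $s$.*

*Proof.* Some site has $\|\psi_\gamma\|\ge C^{-1/2}$. Follow a shortest path from site 1 to it, using the threshold $s^{\epsilon10^{-j}}$ at step $j$, and stop when the threshold is first exceeded. We find an edge $\alpha\gamma$, and a threshold $\theta$, such that
$$\|\mathcal H\psi\|\le\theta^{10},\qquad\|\psi_\alpha\|\le\theta^{10},\qquad\|\psi_\gamma\|\ge\theta .\tag{12}$$
It suffices to show that the existence of a unit vector satisfying (12) is rare in $\theta$.

Since $g_{\alpha\gamma}>0$, we can write $\mathcal H=\mathcal H_0+Z+Z^\dagger$ as in (11), with $t=\theta^{10}$. Let $\mathcal K$ be the spectral subspace of $\mathcal H_0$ for $[-1,1]$, and let $\Pi$ project on it. Outside a rare event:

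- the two norms in (11) are at most $\theta^4$ and $\theta^9$;
- $\dim\mathcal K\le\theta^{-1/2}$, by (5);
- $\mathcal G_0Z^\dagger$ has norm at most $\theta^4$ on $P_\alpha\mathcal K$, because $Z$ is independent of $\mathcal H_0$.

From $(1+i\mathcal G_t)\psi=\mathcal G_t\mathcal H\psi=O(\theta^{10})$ we get
$$(1+i\mathcal G_0)\psi=i\mathcal G_0V\mathcal G_0\psi+O(\theta^9)=O(\theta^4).$$
The operator $1+i\mathcal G_0=\mathcal G_0\mathcal H_0$ is bounded below on $\mathcal K^\perp$, so $\psi-\Pi\psi=O(\theta^4)$. The vector $\varphi=i\mathcal G_0\Pi\psi$ lies in $\mathcal K$ and equals $-\psi+O(\theta^4)$. In particular $\varphi_\alpha=O(\theta^4)$, and so
$$\mathcal G_0\mathcal H_0\psi=\mathcal G_0Z\varphi_\gamma+O(\theta^8).\tag{13}$$

Let $Q$ consist of the vectors orthogonal to $\mathcal K$ in the spectral subspace of $P_\alpha\mathcal H_0^{-1}P_\alpha$ for $[\theta,\infty)$. By Lemma 4, $\dim Q\ge c/\theta$ outside a rare event. For $w\in Q$, apply to (13) the functional $w^\dagger\mathcal H_0^{-1}(\mathcal H_0-i)$, whose norm is at most $\sqrt2\|w\|$. The left side becomes $w^\dagger\psi_\alpha$. With $w'=P_\alpha\mathcal H_0^{-1}w$ we obtain
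$$|w'^\dagger Z\varphi_\gamma|\le K\theta^8\|w\|\le K\theta^7\|w'\|.$$

The vectors $w'$ form a space of dimension at least $c/\theta$, determined by $\mathcal H_0$. The compression of $Z$ from $P_\gamma\mathcal K$ to this space is a Gaussian matrix with at least $c/\theta$ rows and at most $\theta^{-1/2}$ columns. Outside a rare event its least singular value is at least $\sqrt t=\theta^5$. Since $\|\varphi_\gamma\|\ge\theta/2$, we get $\theta^6\le2K\theta^7$, which is false for small $\theta$. ∎

For both bounds in Theorem 1(a), delete the first state of site 1, and let $\mathcal H'$ be the resulting minor of $\mathcal H$. The reciprocal of the corresponding diagonal entry of $(H-E-\zeta/N)^{-1}$ is
$$X(\zeta)=H_{11}-E-\zeta/N-h^\dagger(\mathcal H'-\zeta)^{-1}h .\tag{14}$$
Here $H_{11}$ is the deleted diagonal entry. The Gaussian vector $h$ is independent of $\mathcal H'$, and its entries on site $\gamma$ have variance $\sigma_{1\gamma}$.

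For the upper bound we adapt an argument of Erdős, Schlein and Yau [21]. Suppose $\mathcal H$ has two eigenvalues in $[-s,s]$. By interlacing, $\mathcal H'$ has one, with unit eigenvector $\phi$. Put $\theta=s^\epsilon$. By Lemma 5 we may assume that $\phi$, and an eigenvector $\psi$ of $\mathcal H$ with eigenvalue in $[-s,s]$, both have norm at least $\theta$ on site 1.

The law of $H$ is invariant under unitary rotations of site 1. At the cost of a factor 2 in probability, we may therefore assume that the deleted coordinate of $\psi$ has squared modulus at least $\theta^2/2N$. Then $\mathrm{Im}\,(1/X(is))\ge\theta^2/4s$. Since also $|\mathrm{Im}X(is)|\ge|\phi^\dagger h|^2/2s$, we obtain
$$|\phi^\dagger h|^2\le8s^2/\theta^2,\qquad|\mathrm{Re}X(is)|\le4s/\theta^2.\tag{15}$$

Condition on $\mathcal H'$, on $H_{11}$ and on the entries of $h$ outside site 1. The first event in (15) has probability $O(s^2/\theta^4)$. Condition further on $\phi_1^\dagger h_1$. Then $-\mathrm{Re}X(is)$ is a quadratic polynomial in the rest of $h_1$. Its quadratic part is the compression of $P_1\mathrm{Re}(\mathcal H'-is)^{-1}P_1$ to $\phi_1^\perp$.

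Outside a rare event, $\mathrm{Re}(\mathcal H'-is)^{-1}$ differs from $\mathcal H'^{-1}$ by a matrix of rank at most $\theta^{-1/2}$ plus one of norm at most $s^2$. By Lemma 4 the compression has an eigenvalue $\mu\ge\theta/2$. Along its eigenvector the polynomial is $\mu|w+a|^2$ plus a constant, where $w$ is a complex Gaussian of variance $\sigma_{11}\geq c_0$. This has density at most $1/\mu c_0$. So the second event in (15) has conditional probability $O(s/\theta^3)$.

By (5), $\mathcal H'$ has an eigenvalue in $[-s,s]$ with probability $O(s)$. Altogether, the upper limit of the probability of two eigenvalues in $[-s,s]$ is $O(s^{4-7\epsilon})$. Covering $(-R,R)$ by $O(1/s)$ overlapping translates of this interval gives the upper bound in (a).

For the lower bound, use Lemma 4, (5) and the moments of $\mathcal G$. With probability at least $\frac12$, for suitable fixed $R$ and $c$, the minor has the following properties:

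- it has an eigenvalue $x\in(-R+1,R-1)$ at distance at least $c$ from all the others;
- the traces $m_\gamma(i)$ of $\mathcal H'$ are bounded by $1/c$;
- if $\phi$ is the eigenvector at $x$, and $B$ is the inverse of $\mathcal H'-x$ on $\phi^\perp$, then $P_1BP_1$ has two eigenvalues $\ge c$ and two $\le-c$.

The last property comes from Lemma 4 at points tending to $x$, after the rank-one pole is removed. Condition on such a minor.

Write $h=\Sigma^{1/2}w$, where $w$ is a standard complex Gaussian vector and $\Sigma=\sum_\gamma\sigma_{1\gamma}P_\gamma$. Put $\tilde B=\Sigma^{1/2}B\Sigma^{1/2}$. The matrix $B-(\mathcal H'-i)^{-1}$ has bounded trace norm, so $\mathrm{tr}\tilde B$ and $\|\tilde B\|_{HS}$ are bounded. Separating the pole in (14), we have
$$X(y)=X_0(y)+\frac{|\phi^\dagger h|^2}{y-x},\qquad X_0(x)=H_{11}-E-x/N-w^\dagger\tilde Bw ,$$
and $-X_0'(y)\ge\frac49\|\tilde Bw\|^2$ for $|y-x|\le c/2$.

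Require the component of $w$ along $\Sigma^{1/2}\phi$ to have modulus at most $c_1s$. This has probability at least $cs^2$, and it implies $|\phi^\dagger h|\le c_1s$. On the orthogonal complement, the compression of $\tilde B$ has eigenvalues $\mu_+\ge c$ and $\mu_-\le-c$. Completing squares in these two directions gives
$$X_0(x)=Y-\mu_+\omega_+-\mu_-\omega_-,\qquad\|\tilde Bw\|^2\ge\mu_+^2\omega_+ .$$
Given the first component, $Y$, $\omega_+$ and $\omega_-$ are independent, and $Y$ has bounded second moment. Each $\omega_\pm$ is the squared modulus of a standard complex Gaussian with a bounded shift, so its density is bounded below on compact subsets of $[0,\infty)$.

Since $\mu_+$ and $\mu_-$ have opposite signs, the event that $|X_0(x)|\le c_1s$ and $\omega_+\ge1$ has conditional probability at least $cs$. For $c_1$ small enough, the function $(y-x)X(y)$ is then nonnegative at $x$ and negative at $x\pm s$. Its zeros are eigenvalues of $\mathcal H$. So $\mathcal H$ has two eigenvalues in $[x-s,x+s]$ with probability at least $cs^3$. This completes the proof of (a).

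For (b), switch off all couplings with $g_{\alpha\gamma}=0$. By (11) this changes $\mathcal G$ by $o(1)$ in Hilbert–Schmidt norm. The Hoffman–Wielandt inequality for normal matrices then shows that $\Xi$ is unchanged. The components are now independent, and by Lemma 4 each has an eigenvalue in a fixed interval with probability at least $\frac12$. This proves (b).

Finally we compare with $\mathrm{Sine}_\beta$, for which two facts are needed.

First, its pair correlation is at most $K|x-y|^\beta$. In the circular ensemble of $n$ points, the pair correlation at angle $\theta$ is at most $Kn^{2-\beta}|\theta|^\beta\,\mathbb E|\Phi(1)\Phi(e^{i\theta})|^\beta$, where $\Phi$ is the characteristic polynomial for $n-2$ points. The Cauchy–Schwarz inequality and the Morris integral [18] bound this expectation by $Kn^{2\beta}$. The bound passes to the limit.

Second, $p_R(s)\ge cs^{1+\beta}$. This follows from the Dobrushin–Lanford–Ruelle equations [22]. Given the configuration outside an interval, the points inside have density $\prod|x_j-x_k|^\beta$ times a positive continuous weight.

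Thus $p_R(s)\asymp s^{1+\beta}$ for $\mathrm{Sine}_\beta$, and in case (a) this forces $\beta=2$. In case (b), split $\Xi$ into two independent nonempty parts. If $\Xi$ were a dilation of $\mathrm{Sine}_\beta$, their intensities would have a constant positive sum and would satisfy $\rho_1(x)\rho_2(y)\le K|x-y|^\beta$ almost everywhere. The two sets on which one or the other intensity is the larger cannot both have positive measure, since they would contain sets of positive measure arbitrarily close to each other. So one intensity is bounded below almost everywhere. The other must then vanish, a contradiction. **This proves Theorem 1.** ∎

&nbsp;

We close with two questions that we have not settled. The first concerns lattices with growing $C$ and no source. We expect that they never give $\mathrm{Sine}_\beta$ with $\beta\ne2$, because centered Gaussian couplings seem unable to sustain a channel without reflection. The constants in our proof of Theorem 1 depend on $C$, so it does not reach this case.

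The second concerns dynamics. Theorem 2 reproduces the equal-time statistics of the Calogero–Sutherland ground state, whereas Ha's formulas also describe correlations in time. It would be interesting to know whether some natural evolution of the blocks in (3) reproduces those as well.
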